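# How Safe Can One Recommended Channel Be? Sharp Collision Exponents for Waze-Inspired Spectrum Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the spectrum discovery model of Lin, Zhang and Ying, a cloud fuses sparse, noisy smartphone reports on $N$ channels whose states have exponential spatial correlation. A smartphone needs only a few idle channels, so we ask how reliable the best $L$ recommendations can be. We assume independent channels, a user away from the edge of the area, and sparse sensing with $1\le\mu\le N$ reports per channel on average. For fixed false alarm and miss probabilities $P_f,P_m$ and $L\le N/8$, the minimax collision probability is
$$\mu^{-1}\exp\Big(-\sqrt{2\lambda_0\log(N/L)}\Big),\qquad \lambda_0=\log\frac{1-P_f}{P_m},$$
up to powers of $\log N$. This is a special case of a formula that also covers soft reports. The optimum is attained by looking for witnesses along a two-armed spiral around the user. Voting within a single radius loses at least a factor $\sqrt2$ in the exponent. Without the user's location, the collision probability is at least inverse polylogarithmic when $\mu$ and the number of channels sensed per smartphone are polylogarithmic. Finally, for constant-envelope signals, $\Theta(N)$ smartphones and a budget of $o(\log N)$ samples each, the best exponent for one recommendation is obtained when every smartphone senses a single channel.

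## I. INTRODUCTION

Lin, Zhang and Ying [1] proposed that smartphones share spectrum measurements in the way that drivers share traffic reports. Each smartphone senses $K$ of $N$ channels, and a cloud estimates the matrix of channel states. They observed that the whole matrix is not needed, since a smartphone transmits on one channel at a time. They then estimated how many entries a local vote can discover at a given error level. Their numerical results favor an intermediate $K$ and a detection threshold with $P_f=P_m$.

We follow their observation to its end. *If the cloud may choose which channel to recommend, how small can it make the probability that this channel is busy?* The answer is not governed by a typical channel. Among many channels, a few have been sensed at unusually informative places, and the cloud should find those. The answer also has to hold for every spatial law with the given pair correlation, because the model specifies nothing more.

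Our contributions are the following.

- *A formula for the collision exponent*: We determine the minimax collision probability of a list of $L$ channels, in the regime of Proposition 1, in terms of one function of the report distributions. For hard decisions with fixed error probabilities, the bounds match up to powers of $\log N$.
- *A fusion rule that attains it*: The rule uses the distances and the directions of the reporting smartphones, at many scales. It does not need to know the law of the channel states.
- *Two separations*: For hard decisions, we bound the performance of every single-radius vote, including that of [1], and of every rule that lacks the user's location.
- *The sensing tradeoff*: For constant-envelope signals at SNR $\gamma$, $\Theta(N)$ smartphones and $C_u=o(\log N)$ samples each, the best exponent for one recommendation is asymptotic to $\sqrt{2\gamma\lfloor C_u/K\rfloor\log N}$.

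Section II gives the model. Section III presents the fusion rule and the main result, and Section IV treats the tradeoff. Sections V and VI contain related work and the conclusion. All proofs are in the Appendix.

## II. SYSTEM MODEL

The area is the unit square. The requesting smartphone $u$ is at a point $x_0$ at distance at least $\eta>0$ from the sides. Another $M$ smartphones are placed independently and uniformly. The cloud knows all locations, except in Proposition 4. Logarithms are natural.

### A. Smartphone Sensing Model

As in [1], every smartphone, including $u$, senses each channel independently with probability $p=K/N$. A channel thus receives on average $\mu=MK/N$ reports from the other smartphones.

Given the channel states, reports are independent. A report has law $P_0$ if the channel is idle at the reporter's location and law $P_1$ if it is busy. These laws are mutually absolutely continuous, and
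$$Z=\log\frac{dP_0}{dP_1}$$
is the evidence that a report gives for "idle". We assume that $Z$ has all exponential moments under $P_0$, and that $\int\sqrt{dP_0\,dP_1}\le1-\delta$ for a fixed $\delta>0$.

The reports of [1] are *hard decisions*, with $P_f,P_m>0$ and $P_f+P_m<1$. A report of "idle" then has $Z=\lambda_0=\log\frac{1-P_f}{P_m}$, and a report of "busy" has $Z<0$.

### B. Spatial Correlation Model

Let $R_n(x)=1$ if channel $n$ is busy at $x$, and $R_n(x)=-1$ otherwise. The fields $R_1,\dots,R_N$ are jointly measurable, i.i.d., and independent of the locations and sensing choices. Their law is *admissible* if, with $\beta=(\log2)/d_0$,
$$P(R_n(x)=1)=\tfrac12,\qquad P(R_n(x)=R_n(y))=e^{-\beta|x-y|}\quad\text{for }|x-y|<d_0.\tag{1}$$

This is the correlation model of [1], with independence across channels made explicit and with one change. In [1] the agreement probability is also set to $1/2$ beyond $d_0$. No field satisfies that extra condition when $d_0<1$ (Appendix G), so we drop it. Admissible laws do exist, by Lemma 3.

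### C. Channel Lists

The cloud returns a list of $L$ channels. Its *collision probability* is the expected fraction of listed channels that are busy at $x_0$. Let $\varepsilon^*(L)$ be the infimum over rules of the supremum of this quantity over admissible laws. Throughout,
$$1\le\mu\le N,\qquad 1\le K\le\sqrt N,\qquad 1\le L\le N/8,\tag{2}$$
and $N$ is large. We write $G=\log N$. The positive constants $c,C$, and the meaning of "large", depend only on $d_0,\eta,\delta$ and on parameters declared fixed.

## III. SPECTRUM DISCOVERY VIA MULTISCALE DATA FUSION

### A. The Price of Evidence

Let $q(\lambda)=P_0(Z\ge\lambda)$, and define
$$\theta(z)=\inf_{\lambda>0}\frac{z-\log q(\lambda)}{\lambda},\qquad \Phi(t)=\int_0^t\theta(z)\,dz.$$
For $z>0$ the infimum is attained, and $\lambda(z)$ denotes the smallest minimizer. Define $t$ and $\lambda^*$ by
$$\Phi(t)=\log(N/L),\qquad \lambda^*=\max\Big\{1,\sup_{0<z\le t}\lambda(z)\Big\}.$$

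**Proposition 1.** *Assume (2) and $t+\lambda^*\le\frac13\log N$. Then*
$$\Big|\log\frac1{\varepsilon^*(L)}-\log\mu-t\Big|\le C(\lambda^*+\log\log N).$$
*The upper bound on $\varepsilon^*(L)$ is attained by the method of Section III-B. The lower bound holds for one admissible law that depends only on $d_0$, even if the cloud knows this law.*

Here is the intuition. Say that distance $r$ from $x_0$ corresponds to *depth* $z=\log(1/(\mu r^2))$. A busy pocket of radius $r$ around $x_0$ can have probability about $r^2=e^{-z}/\mu$, and only reports inside it can expose it. To reach collision probability $e^{-t}/\mu$, a channel therefore needs evidence $t-z$ beyond every depth $z$.

A report at depth $z$ with evidence $\lambda$ occurs with probability about $e^{-z}q(\lambda)$. So $\theta(z)$ is the lowest price, in log-probability, of a unit of evidence at that depth. The total price is $\Phi(t)$, and the cloud can afford $\log(N/L)$.

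The difficulty is that pockets are not the only danger. A long boundary passes within distance $r$ of $x_0$ with probability of order $r$, which is much larger than $r^2$. The witnesses must be arranged so that such a boundary leaves about half of them on the user's side.

### B. Fan-based Data Fusion Method

Put $h=\lambda^*+3\log G$ and $z_1=10\log G-\log\mu$. Define recursively
$$\lambda_a=\begin{cases}1,&z_a<1\quad(\text{outer level}),\\ \lambda(z_a),&z_a\ge1\quad(\text{inner level}),\end{cases}\qquad z_{a+1}=z_a+2\lambda_a,\qquad r_a^2=\frac{G^4e^{-z_a}}{\mu}.$$
Let $A$ be the largest integer with $z_{A+1}\le t-h$. If there is no such $A\ge1$, return any list. Otherwise put $\varphi=\pi/(8A)$.

For $i=1,\dots,2A$, *sector* $i$ has apex $x_0$, level $a=\lceil i/2\rceil$, radius $r_a$, and directions
$$i\pi+I_i,\qquad I_i=[(2i-2)\varphi,\,(2i-1)\varphi].$$
The sectors are disjoint. Each level has two nearly opposite sectors, and their tips trace a two-armed spiral.

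- *Repeat* for every channel $n$:
  - (i) *Witness Selection*: In each sector, take the lowest-indexed smartphones that sensed $n$, one at an inner level and $m=\lceil G\rceil$ at an outer level. Discard $n$ if some sector has too few.
  - (ii) *Information Fusion*: An inner sector of level $a$ passes if its witness has $Z\ge\lambda_a$. An outer sector passes if its witnesses have $\sum Z\ge0$. Certify $n$ if all sectors pass.
- *Return* the first $L$ certified channels, or any list if there are fewer than $L$.

Evaluating $t$ gives explicit answers.

**Proposition 2.** *Assume (2).*

*(a) For hard decisions with fixed $P_f,P_m$,*
$$\varepsilon^*(L)=\mu^{-1}\exp\Big(-\sqrt{2\lambda_0\log(N/L)}+O(\log\log N)\Big).$$

*(b) In the same setting, fix $\xi>0$. Let $P_t$ be a target error level such that $s=\log\frac1{\mu P_t}$ satisfies $s/\log\log N\to\infty$ and $s\le(1-\xi)\sqrt{2\lambda_0\log N}$. The largest $L$ with $\varepsilon^*(L)\le P_t$ satisfies*
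$$\frac LN=\exp\Big(-(1+o(1))\frac{s^2}{2\lambda_0}\Big).$$

*(c) If $P_0,P_1$ are unit-variance Gaussians whose means differ by a fixed $\Delta>0$, then*
$$\log\frac1{\mu\,\varepsilon^*(1)}\sim\Big(\frac{9\Delta^2}8\Big)^{1/3}(\log N)^{2/3}.$$

Part (b) is the optimal counterpart of the discovery percentage studied in [1]. At stringent error levels, it has a log-normal tail.

### C. Performance Comparison

A *window vote* fixes in advance a disc centered at $x_0$, whose radius may depend on $N$. It declares channel $n$ idle according to an arbitrary function of three things: the entry of $u$ for $n$, and the numbers of idle and of busy reports on $n$ from the other smartphones in the disc. The location-aided method of [1] is a window vote, whatever its radius and weights.

**Proposition 3.** *Assume (2) and hard decisions with fixed $P_f,P_m$. There is an admissible law under which every window vote that declares at least $L$ channels idle on average has*
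$$P(\text{busy}\mid\text{declared idle})\ge c\,\mu^{-1}G^{-3}\exp\Big(-\sqrt{\lambda_0\log(N/L)}\Big).$$

Thus, in the range of Proposition 2(b), such a vote discovers at most the *square* of the optimal fraction of channels, up to a factor $1+o(1)$ in the exponent.

**Proposition 4.** *Assume (2) and hard decisions with fixed $P_f,P_m$. Suppose that $x_0$ is uniform in a subsquare of side $\sigma\le1$ and is hidden from the cloud, which knows all other locations. There is an admissible law under which every rule has collision probability at least*
$$\frac{c}{B\log^2B},\qquad B=\mu+(K^2+\sigma^{-2})\log N.$$

Table I compares these results. Its first row needs $K\ge e^{c\sqrt{\log N}}$ before it can match what the third row achieves with $K=1$.

**TABLE I.** Worst-case collision probability for $L=1$, fixed $K$ and $N\le M=O(N)$

| Setting | Collision probability |
|---|---|
| Hard decisions, $x_0$ hidden ($\sigma=1$) | at least $c/(\log N\,(\log\log N)^2)$ |
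| Hard decisions, window vote | at least $\exp(-(1+o(1))\sqrt{\lambda_0\log N})$ |
| Hard decisions, optimal | $\exp(-(1+o(1))\sqrt{2\lambda_0\log N})$ |
| Gaussian reports, optimal | $\exp(-(1+o(1))(9\Delta^2/8)^{1/3}(\log N)^{2/3})$ |

## IV. TRADEOFF BETWEEN ACCURACY AND THE NUMBER OF SENSED CHANNELS

Suppose each sensed channel receives $J=\lfloor C_u/K\rfloor$ samples, where $1\le K\le C_u$. A sample is circular complex Gaussian noise, plus a signal symbol if the channel is busy. The symbols are i.i.d., symmetric under a change of sign, and of constant modulus. The SNR $\gamma>0$ is fixed.

**Proposition 5.** *Let $N\le M=O(N)$ and $C_u=o(\log N)$.*

*(a) If smartphones report their raw samples, then uniformly in $K$,*
$$\log\frac1{\varepsilon^*(1)}\sim\sqrt{2\gamma\lfloor C_u/K\rfloor\log N}.$$
*No report computed from the samples does better.*

*(b) Let $C_u$ be fixed. A one-bit energy detector with a small enough fixed threshold $\tau$ attains any given fraction less than 1 of this exponent. No fixed threshold attains all of it.*

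For a single recommendation in this regime, $K=1$ is therefore best, and low thresholds are preferable to the one with $P_f=P_m$. Sensing more channels multiplies $\mu$ by $K$, but it divides the much larger term $t$ by about $\sqrt K$. For the same budgets, [1, Table I] lists both of its methods as unable to complete the matrix.

These statements are asymptotic. They do not contradict the numerical optimum in [1], which concerns $C_u=70000$, $N=10^4$ and $P_t=0.1$.

## V. RELATED WORK

*Spectrum discovery and field reconstruction:* The model and the idea of partial recovery are due to [1]. The analysis there treats the neighbors' votes as independent variables, which (1) alone does not imply, and it gives no converse over fusion rules. Vaze and Murthy [2] derive scaling laws for the whitespace recoverable from randomly placed sensors. Sheng et al. [3] reconstruct a binary field with a best linear unbiased estimator. Neither exploits a choice among many channels. Searching many sequences for one of a desired type is studied by Lai et al. [4], with sequential sampling and no spatial uncertainty.

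*Partial completion and abstention:* Trading coverage for accuracy goes back to Chow [5]. See Hellman [6] for nearest neighbor rules and [7] for risk–coverage curves. Hazan et al. [8] give coverage and accuracy guarantees for partial completion of low-rank matrices. Collaborative filters for block-constant matrices are analyzed in [9]. We know of no earlier sharp risk–coverage law at vanishing coverage for a field specified only by its pair correlation.

*Random sets:* We use three classical tools: the triangle inequality for indicator variograms [10], Matheron's turning bands method [11], and the Mecke equation [12]. For the general question of which correlations a binary field can have, see [13].

## VI. CONCLUSION

In the sparse regime of Proposition 1, the reliability of the best $L$ recommendations is governed by the equation $\Phi(t)=\log(N/L)$. Pair correlation is enough to attain this limit, provided that the cloud uses witnesses at many distances and in balanced directions. Three cases remain open: users near the edge, dependent channels, and sensing so accurate that $\lambda^*$ is comparable to $t$.

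## VII. APPENDIX

We drop the channel index when only one channel is involved, and write $Z^+=\max(Z,0)$.

### A. Proof of Proposition 1

The proof uses three lemmas.

**Lemma 1.** *The infimum defining $\theta(z)$ is attained for $z>0$, and $\theta$ is continuous and nondecreasing. Moreover:*

1. *$P_1(Z\ge\lambda)\le e^{-\lambda}q(\lambda)$ and $q(\lambda)\le e^{z-\theta(z)\lambda}$ for $\lambda>0$, $z\ge0$.*
2. *$\theta(z)\le C(1+z)$, and $\lambda(z)\ge c$ for $z\ge1$.*
3. *$\theta(z)\ge z/\lambda^*$ for $z\le t$, and $\theta(t)\ge1/\lambda^*$.*

*Proof.* The function being minimized is lower semicontinuous. It tends to infinity as $\lambda\to0$, and also as $\lambda\to\infty$ by the moment assumption. As an infimum of increasing affine functions, $\theta$ is nondecreasing, concave and upper semicontinuous, hence continuous. Item 1 follows from the definitions.

The total variation distance between $P_0$ and $P_1$ is at least $\delta$. So
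$$\delta\le E_0(1-e^{-Z})^+\le\delta/2+q(\delta/2).$$
Taking $\lambda=\delta/2$ gives the bound on $\theta$ in item 2. The inequality $\theta(z)\ge z/\lambda(z)$ gives the rest of item 2 and the first part of item 3. Finally,
$$\theta(t)^2\ge\frac{\Phi(t)}t\cdot\frac t{\lambda^*}\ge\frac1{\lambda^*}\ge\frac1{\lambda^{*2}}.\qquad\blacksquare$$

**Lemma 2.** *Take $x_0$ as the origin. Suppose $-y$ lies in the cone spanned by $w$ and $w'$, whose angle is at most $\pi-\varphi$. Let $\kappa=1/\sin(\varphi/2)$, and suppose $\kappa|y|,|w|,|w'|<\min(\eta,d_0/2)$. Under every admissible law,*
$$P\big(R(y)=R(w)=R(w')\ne R(0)\big)\le\tfrac12\beta^2\kappa|y|\,\big(|w|+|w'|+\kappa|y|\big).$$

*Proof.* Let $x_2$ lie on the segment $[x_1,x_3]$, where $|x_1-x_3|<d_0$, and write $R^i=R(x_i)$. Then
$$2\cdot\mathbf 1\{R^1=R^3\ne R^2\}=\mathbf 1\{R^1\ne R^2\}+\mathbf 1\{R^2\ne R^3\}-\mathbf 1\{R^1\ne R^3\}.$$
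By (1),
$$P(R^1=R^3\ne R^2)=\tfrac12\big(1-e^{-\beta|x_1-x_2|}\big)\big(1-e^{-\beta|x_2-x_3|}\big)\le\tfrac12\beta^2|x_1-x_2||x_2-x_3|.\tag{3}$$

The point $y$ lies in the cone spanned by $-w$ and $-w'$. Draw the line through $y$ perpendicular to the bisector of this cone. It meets the two rays at points $y_1,y_2$ of norm at most $\kappa|y|$, and $y\in[y_1,y_2]$.

On the event in the lemma, one of the following holds:
$$R(y_1)=R(w)\ne R(0),\qquad R(y_2)=R(w')\ne R(0),\qquad R(y_1)=R(y_2)\ne R(y).$$
Apply (3) to each of them. ∎

**Lemma 3.** *There is an admissible law, depending only on $d_0$, with the following property. Fix all locations, a point $x$ of the square, and a set $\mathcal V$ of smartphones that sensed a given channel. Let $\Lambda(r)$ be the sum of $Z_v^+$ over those $v\in\mathcal V$ within distance $r$ of $x$. Then for every $r\in(0,1]$,*
$$P\big(R(x)=1\mid\text{reports of }\mathcal V\big)\ge\frac{c\,r^2}{\log^2(2/r)}\,e^{-\Lambda(r)}.$$

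Lemma 3 is proved in Appendix B.

**Upper bound on $\varepsilon^*(L)$.** If there is no $A\ge1$, then $t-h<z_1+2\lambda^*$. Hence $\log\mu+t\le C(\lambda^*+\log G)$, and there is nothing to prove.

Otherwise, Lemma 1 gives $A\le CG$, because $z_{A+1}-z_1\le2G$. Also $r_1=G^{-3}$, so all sectors lie in the square. Put
$$Q=\prod_{a\text{ inner}}q(\lambda_a)^2.$$

*Step I) Probability of passing.* Fix the locations and a sensing pattern for which every sector has its witnesses.

An outer test errs with probability at most $(1-\delta)^m\le N^{-\delta}$ when its witnesses are all at idle points or all at busy points. This is Markov's inequality for $e^{\mp\sum Z/2}$. By (1), all witnesses are at idle points with probability at least $\frac12-2Am\beta r_1=\frac12-o(1)$. Therefore
$$P(\text{certified})\ge Q/3.\tag{4}$$

Call a witness *dissenting* if its state differs from $R(x_0)$. Call a sector *clean* if it has no dissenting witness. Let $Y$ be the sum of $\lambda_{\lceil i/2\rceil}$ over the clean sectors $i$.

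If $R(x_0)=1$, all witnesses in clean sectors are at busy points. By item 1 of Lemma 1 and $N^{-\delta}\le e^{-1}$, all sectors then pass with conditional probability at most $Qe^{-Y}$. With (4), this gives
$$P(R(x_0)=1\mid\text{certified})\le3\,E e^{-Y}.\tag{5}$$

*Step II) Bounding $Ee^{-Y}$.* Let $a$ be the largest level that has a dissenting witness. Let $b$ be the largest level such that $x_0$ lies in the convex hull of the dissenting witnesses of levels at least $b$. Either index is $0$ if there is no such level. Thus $b\le a$.

Both sectors of every level above $a$ are clean. The dissenting witnesses of levels above $b$ lie in an open half-plane whose boundary passes through $x_0$. Let $\alpha_0$ be the direction of its inner normal. A point in direction $i\pi+\alpha$ belongs to this half-plane exactly when $(-1)^i\cos(\alpha-\alpha_0)>0$.

If both sectors of level $l$ meet the half-plane, then $\cos(\alpha-\alpha_0)$ vanishes somewhere in the convex hull of $I_{2l-1}\cup I_{2l}$. These hulls are disjoint subsets of $[0,\pi/2)$, so this happens for at most one $l$. Every other level in $(b,a]$ has a clean sector. Hence
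$$Y\ge\sum_{l>a}\lambda_l+\sum_{l>b}\lambda_l-\lambda^*=\frac{z_{A+1}-z_{a+1}}2+\frac{z_{A+1}-z_{b+1}}2-\lambda^*.\tag{6}$$

Put $r_0=1$. We claim that each value of $(a,b)$ has probability at most $G^Cr_ar_b$. This is trivial for $a=0$. For $a\ge1$ and $b=0$, it follows from (1) and a union bound.

For $b\ge1$, take $x_0$ as the origin. Any two witnesses subtend an angle at most $\pi-\varphi$ there. By Carathéodory's theorem, the origin is therefore interior to a triangle of dissenting witnesses of levels at least $b$. Let $y$ be a dissenting witness of level $a$. Then $-y$ lies in the cone spanned by two vertices $w,w'$ of that triangle.

We have $|y|\le r_a\le r_b$, $|w|,|w'|\le r_b$ and $\kappa\le CG$. Lemma 2 and a union bound over at most $(2Am)^3$ triples prove the claim.

For $0\le a\le A$ we have $r_ae^{z_{a+1}/2}\le G^5e^{\lambda^*}\mu^{-1/2}$. Also $z_{A+1}>t-h-2\lambda^*$, by the maximality of $A$. Combining the claim with (6),
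$$Ee^{-Y}\le G^Ce^{\lambda^*}\Big(\sum_{a=0}^Ar_ae^{-(z_{A+1}-z_{a+1})/2}\Big)^2\le G^{C'}e^{6\lambda^*}\frac{e^{-t}}\mu.\tag{7}$$

*Step III) Enough channels are certified.* The area of a sector of level $a$, multiplied by $\mu$, is $\varphi G^4e^{-z_a}/2\ge10G^2e^{-z_a}$. Since $p\le N^{-1/2}\le e^{-t}$, the sector contains on average at least $10G^2$ smartphones. By the Chernoff bound, with probability at least $1-2Ae^{-G^2}$ every sector contains at least half of its mean. Fix such locations.

For a given channel, the numbers of reports in the sectors are independent binomials with means at least $5G^2e^{-z_a}$. An inner sector has a witness with probability at least $e^{-z_a}$. All outer sectors have their witnesses with probability $1-o(1)$. By (4), the channel is certified with probability at least
$$\frac Q4\prod_{a\text{ inner}}e^{-2z_a}=\frac14\exp\Big(-\sum_{a\text{ inner}}2\lambda_a\theta(z_a)\Big).$$

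If there is no inner level, this equals $1/4$. Otherwise the sum is at most $\Phi(t-h)$, because $\theta$ is nondecreasing and $z_{a+1}-z_a=2\lambda_a$. By item 3 of Lemma 1,
$$\Phi(t)-\Phi(t-h)\ge\frac{h^2}{2\lambda^*}\ge6\log G,$$
so the probability is at least $G^6L/(4N)$.

In both cases the number of certified channels is binomial with mean at least $\max(2L,8G^2)$. It is less than $L$ with probability at most $e^{-G^2}$.

Given the locations, the channels are independent. So (5) and (7) still apply to each certified channel after conditioning on which channels are certified. The two failure probabilities total at most $N^{-2}\le e^{-t}/\mu$. The collision probability is therefore at most $G^Ce^{6\lambda^*}e^{-t}/\mu$.

**Lower bound on $\varepsilon^*(L)$.** Use the law of Lemma 3. Put $T=t+2\lambda^*\le G$ and $r(z)^2=e^{-z}/(\mu G^4)$. Let $\Lambda$ be formed from all reports on a channel, with $x=x_0$. Call the channel *strong* if
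$$\Lambda(r(z))\ge T-z\quad\text{for all }z\in[0,t].$$

For a report within distance $r(0)$ of $x_0$, let $\zeta_v$ be the largest $z\in[0,t]$ such that the report is within distance $r(z)$. Let $V_v=\min(Z_v^+,T)$. For a strong channel,
$$\sum_{v:\,\zeta_v\ge z}V_v\ge T-z\quad\text{for all }z\in[0,t].$$
Integrate this against the measure on $[0,t]$ that gives mass $\theta(z)$ to $[0,z]$. By item 3 of Lemma 1,
$$\sum_v\theta(\zeta_v)V_v\ge\Phi(t)+(T-t)\theta(t)\ge\log(N/L)+2.\tag{8}$$

By items 1 and 2 of Lemma 1, under either report law,
$$Ee^{\theta(z)V}=1+\int_0^T\theta(z)e^{\theta(z)\lambda}P(Z>\lambda)\,d\lambda\le1+CG^2e^z.$$
For a uniformly placed smartphone, the expectation of $e^{\zeta}$ over the disc of radius $r(0)$ is $\pi(t+1)/(\mu G^4)$. Given the field, the smartphones contribute independently. Including $u$, for which $\zeta=t$, we get
$$E\exp\Big(\sum_v\theta(\zeta_v)V_v\Big)\le\exp\Big(CG^2\Big[\frac{\pi(t+1)}{G^4}+pe^t\Big]\Big)\le2,$$
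since $pe^t\le N^{-1/6}$. By (8) and Markov's inequality, a channel is strong with probability at most $2e^{-2}L/N\le L/(2N)$.

Consequently, in expectation at least half of any list consists of channels that are not strong. For such a channel, choose $z$ with $\Lambda(r(z))<T-z$. Given the locations, reports on other channels are irrelevant to it. By Lemma 3, its posterior probability of being busy is at least
$$\frac{c\,e^{-z}}{\mu G^6}\,e^{-(T-z)}=\frac{c\,e^{-t-2\lambda^*}}{\mu G^6}.$$
This proves the lower bound. ∎

### B. Proof of Lemma 3

We place busy discs of all sizes on top of a background field. The background is tuned so that (1) holds exactly.

*Step I) The discs.* Let $S^2$ have a smooth density $g$ supported in $[1,4]$, and let $\omega>0$ be small. For each $k\ge0$, take an independent Poisson process of discs in the plane. Its centers have intensity $\omega/(k+1)^2$, and its diameters are distributed as $2^{-k}S$. Let $\nu$ be the intensity measure of the union.

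Let $U(d)$ be the $\nu$-measure of the discs that contain at least one of two points at distance $d$. Then
$$U(d)=\omega\sum_{k\ge0}(k+1)^{-2}4^{-k}v(2^kd),$$
where $v(d)$ is the mean area of the union of two discs of diameter $S$ with centers $d$ apart. Its derivative is the mean length of their common chord:
$$v'(d)=E\sqrt{(S^2-d^2)^+}=\int_0^\infty\sqrt y\,g(y+d^2)\,dy.$$
This function is smooth and compactly supported. Hence $\|U\|=O(\omega)$ in the norm
$$\|f\|=\sup_{0<d\le d_0}\big(|f|+|f'|+|f''|+d|f'''|\big).$$

Define
$$w=e^{U(0)}-1,\qquad \rho_\omega(d)=\frac{2e^{U(d)-\beta d}-4w}{1-w}-1.$$
Then $\rho_\omega(0)=1$ and $\|\rho_\omega-\rho_0\|=O(\omega)$, where $\rho_0(d)=2e^{-\beta d}-1$.

*Step II) A centered $\pm1$ field with covariance $\rho_\omega$ up to distance $d_0$.* We use turning bands [11]. Define
$$\psi(s)=\int_0^{\pi/2}\big[\rho_\omega(s\sin\alpha)+s\sin\alpha\,\rho_\omega'(s\sin\alpha)\big]\sin\alpha\,d\alpha.$$
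Then $\frac2\pi\int_0^{\pi/2}\psi(d\cos\alpha)\,d\alpha=\rho_\omega(d)$. For monomials this is Wallis' identity, and it extends by $C^1$ approximation.

It therefore suffices to find a centered $\pm1$ process $X$ on the line with covariance $\psi$ at lags up to $d_0$. The required field is then $X(\langle x,e\rangle)$, with $e$ an independent uniform unit vector.

Taylor's formula gives, on $[0,d_0]$,
$$\psi(s)=\Big[\psi(d_0)-\frac{d_0\psi'(d_0)}2\Big]+\Big[-\frac{d_0\psi'(d_0)}2\Big]\Big(1-\frac{2s}{d_0}\Big)+\int_0^{d_0}\ell\,\psi''(\ell)\Big(1-\frac s\ell\Big)^+d\ell.$$
The functions $1$, $1-2s/d_0$ and $(1-s/\ell)^+$ are the covariances of three processes:

- a constant fair sign;
- a square wave of half-period $d_0$ with uniform phase;
- independent fair signs on uniformly shifted blocks of length $\ell$.

The weights sum to $\psi(0)=1$. So $X$ exists as a mixture if both brackets and $\psi''$ are nonnegative. As $\omega\to0$, $\psi$ converges in $C^2[0,d_0]$, so it is enough to check strict positivity at $\omega=0$.

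In that case $\psi(s)=2H(\beta s)-1$, where
$$H(y)=\int_0^{\pi/2}(1-y\sin\alpha)e^{-y\sin\alpha}\sin\alpha\,d\alpha.$$
Differentiating under the integral shows that $H'<0<H''$ on $[0,\log2]$. The first bracket is the value at $y=\log2$ of
$$2H(y)-1-yH'(y)=1-\frac\pi2y+\frac\pi8y^3-\frac29y^4+\frac{3\pi}{128}y^5-\frac4{225}y^6+\cdots.$$
From the cubic term on, this series alternates with decreasing terms. The displayed terms give
$$1-1.088793+0.130778-0.051297+0.011781-0.001972>0.0004,$$
and the remainder is positive. We may thus fix a small $\omega>0$.

*Step III) The field.* With probability $w$, let the background be idle everywhere. Otherwise let it be the field of Step II. A point is busy if it is busy in the background or lies in a disc.

Two points at distance $d\le d_0$ are both idle with probability
$$e^{-U(d)}\Big[w+(1-w)\frac{1+\rho_\omega(d)}4\Big]=\frac12e^{-\beta d}.$$
Taking $d=0$ gives the marginal $1/2$, and the agreement probability in (1) follows.

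*Step IV) The posterior.* Adding a disc $D$ can only turn idle points into busy ones. So it multiplies the likelihood of the reports by at least $\exp(-\sum_{v\in D}Z_v^+)$, where the sum runs over the members of $\mathcal V$ in $D$. Put
$$W=\int_{D\ni x}\exp\Big(-\sum_{v\in D}Z_v^+\Big)\,\nu(dD).$$

The Mecke equation [12, Theorem 4.1] states that a Poisson process $\Xi$ with intensity $\nu$ satisfies
$$E\sum_{D\in\Xi}F(D,\Xi\setminus\{D\})=\int EF(D,\Xi)\,\nu(dD)\quad\text{for measurable }F\ge0.$$
Let $\mathcal E$ be any event determined by the reports. Count only those configurations in which the background is idle at $x$ and exactly one disc contains $x$. This gives
$$P(\mathcal E,R(x)=1)\ge\int_{D\ni x}E\big[\mathbf 1\{R(x)=-1\}\,P(\mathcal E\mid R\text{ with }D\text{ added})\big]\,\nu(dD)\ge E\big[W\,\mathbf 1\{\mathcal E,R(x)=-1\}\big].$$
So the posterior odds of "busy" are at least $W$, and the posterior probability is at least $\frac12\min(W,1)$.

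Finally, choose $k$ with $r/4<2^{-k}\le r/2$. The discs of generation $k$ that contain $x$ lie within distance $r$ of $x$. Their $\nu$-measure is at least $cr^2/\log^2(2/r)$. Restricting the integral $W$ to these discs proves the lemma. ∎

### C. Proof of Proposition 2

(a) Let $b_0=-\log(1-P_f)$. Then $\theta(z)=(z+b_0)/\lambda_0$ and $\lambda(z)=\lambda_0$. Hence
$$t=\sqrt{2\lambda_0\log(N/L)+b_0^2}-b_0,$$
and Proposition 1 applies.

(b) Passing to a random sublist shows that $\varepsilon^*(L)$ is nondecreasing in $L$. By (a), the level $P_t$ is met when $\sqrt{2\lambda_0\log(N/L)}\ge s+C\log G$, and it is missed when $\sqrt{2\lambda_0\log(N/L)}\le s-C\log G$. The assumptions on $s$ place the transition between $N^{c}$ and $o(N)$, so rounding $L$ has no effect.

(c) Under $P_0$, $Z$ is Gaussian with mean $\Delta^2/2$ and variance $\Delta^2$. So
$$-\log q(\lambda)=\frac{\lambda^2}{2\Delta^2}+O(1+\lambda).$$
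For $z\ge1$ this gives $\theta(z)=\sqrt{2z}/\Delta+O(1)$ and $\lambda(z)=O(\sqrt z)$. Hence $\Phi(t)\sim2\sqrt2\,t^{3/2}/(3\Delta)$. The minimizer is nondecreasing in $z$, as one sees by adding the optimality inequalities at two values of $z$, so $\lambda^*=O(\sqrt t)$. Now apply Proposition 1. ∎

### D. Proof of Proposition 3

Use the law of Lemma 3. Let $\mathcal V$ consist of the smartphones in the window that sensed the channel, including $u$ if it did. Let $j$ be the number of them other than $u$. Let $a$ be the area of the part of the window inside the square, so that $j$ is binomial with mean $\mu a$. Let $\pi_V$ be the probability that the channel is busy given the statistics seen by the vote.

Lemma 3 with $r=1$ gives
$$\pi_V\ge ce^{-\lambda_0j}.\tag{9}$$

Given the field, the set $\mathcal V$ and its reports, the $j$ locations are independent. Their densities are at most $C/a$, because every report value has probability bounded below under both states. Take $r^2=ca/(j+1)$ with $c$ small. With conditional probability at least $1/2$, none of the $j$ smartphones is within distance $r$ of $x_0$, and then $\Lambda(r)\le\lambda_0$. Lemma 3 gives
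$$\pi_V\ge\frac{cr^2}{\log^2(2/r)}.\tag{10}$$

Put $t_0=\sqrt{\lambda_0\log(N/L)}$. There are two cases.

- If $\mu a\ge e^{-t_0}/2$, then $j\le2\mu a+\log(2N)$ except with probability $1/(2N)$. On that event $r^2\ge ce^{-t_0}/(\mu G)$, and we use (10).
- If $\mu a<e^{-t_0}/2$, then $P(j\ge t_0/\lambda_0)\le(\mu a)^{\lceil t_0/\lambda_0\rceil}\le L/(2N)$. Outside that event we use (9).

In both cases $\pi_V\ge ce^{-t_0}/(\mu G^3)$ outside an event of probability at most $L/(2N)$. A channel is declared idle with probability at least $L/N$, and the claim follows. ∎

### E. Proof of Proposition 4

Use the law of Lemma 3. By choosing a random member of the list, we may assume $L=1$. Let $\hat n$ be the chosen channel.

Divide the subsquare into equal square cells of side $\ell$, where
$$\tfrac12\ell_0\le\ell\le\ell_0,\qquad \ell_0=\min\{\sigma,1/(8\beta K)\}.$$
Draw $x'$ uniformly from the cell of $x_0$, independently of everything else given that cell. Generate the reports that $u$ would send from $x'$, using the same sensed channels and the same report wherever the states at $x_0$ and $x'$ agree. Let $\hat n'$ be the rule's output on these data, with the same internal randomness. By (1),
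$$P(\hat n\ne\hat n')\le K\beta\sqrt2\,\ell\le1/4.$$

Given the cell, $x_0$ is independent of $\hat n'$ and of the other smartphones' locations and sensing choices. Let $j_n$ count their reports on channel $n$ in the concentric square of side $3\ell$. Jensen's inequality gives
$$E\max_nj_n\le\log\sum_nEe^{j_n}\le G+18\mu\ell^2.$$

For $r\le\ell$, the probability that another smartphone within distance $r$ of $x_0$ sensed $\hat n'$ is thus at most $\pi r^2(G/\ell^2+18\mu)$. This is at most $1/4$ for $r^2=c/B$ with $c$ small.

Hence, with probability at least $1/2$, channel $\hat n$ has $\Lambda(r)\le\lambda_0$. Condition on $x_0$ and all the data, and apply Lemma 3. ∎

### F. Proof of Proposition 5

(a) Normalize the noise variance to 1, and let $s$ be a signal symbol, so that $|s|^2=\gamma$. For one sample $y$, symmetry gives
$$\frac{dP_1}{dP_0}(y)=e^{-\gamma}\,E\cosh\big(2\operatorname{Re}(y\bar s)\big)\ge e^{-\gamma}.$$
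This function is continuous. Equality holds at $y=0$, and the inequality is strict almost everywhere.

For $J$ samples we get $Z\le J\gamma$. Hence $\lambda^*\le\max(1,J\gamma)$ and $\theta(z)\ge z/(J\gamma)$. The constant $\delta$ for one sample works for every $J$.

Fix $\xi\in(0,1)$. Under $P_0$, one sample has evidence at least $(1-\xi)\gamma$ with some probability $e^{-b_\xi}>0$. Requiring this of all $J$ samples gives
$$\theta(z)\le\frac{z+b_\xi J}{(1-\xi)J\gamma}.$$
Therefore
$$\sqrt{2(1-\xi)J\gamma\log N}-b_\xi J\le t\le\sqrt{2J\gamma\log N}.$$

Since $J=o(\log N)$ and $\mu=O(\log N)$, the quantities $J$, $\log\mu$ and $\log\log N$ are all $o(\sqrt{J\log N})$. The hypotheses of Proposition 1 hold, and letting $\xi\to0$ gives the formula. Given the raw samples, the cloud can compute any other report itself, so no other report does better.

(b) The energy detector reports "idle" when the sample vector lies in a ball around the origin. Its $\lambda_0$ is the logarithm of the ratio of the probabilities of this ball under $P_0$ and $P_1$. By the properties above, $\lambda_0<J\gamma$ for every $\tau>0$, and $\lambda_0\to J\gamma$ as $\tau\to0$. Apply Proposition 2(a). ∎

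### G. Why (1) Is Imposed Only Below $d_0$

Let $d_0<1$, and suppose that a field had covariance $\rho(d)=(2e^{-\beta d}-1)^+$ at all distances. For small $\epsilon>0$ and $k=25$, put
$$X_y=\sum_{i=1}^k\big[R(y,i\epsilon)-R(y+\epsilon,i\epsilon)\big].$$
Since $\rho'(0+)=-2\beta$,
$$EX_0^2=EX_{d_0}^2=4\beta\epsilon\sum_{i,j}\Big(\sqrt{(i-j)^2+1}-|i-j|\Big)+O(\epsilon^2)\le4\beta\epsilon\,k(2+\log k)+O(\epsilon^2).$$
Since $\rho'(d_0-)=-\beta$ and $\rho$ vanishes beyond $d_0$,
$$EX_0X_{d_0}=-\beta\epsilon k^2+O(\epsilon^2).$$
The Cauchy–Schwarz inequality would force $k\le4(2+\log k)$, which is false for $k=25$. ∎
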